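# Relaxation time sets the worst-case cost of certifying a quantum state from classical amplitude queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Preskill, and Soleimanifar showed that an $n$-qubit state whose amplitudes can be queried can be certified to infidelity $\epsilon$ from $O(\tau^2/\epsilon^2)$ copies using single-qubit Pauli measurements. Here $\tau$ is the relaxation time of a random walk defined by the state. If one qubit is measured after the queries are answered, $O(\tau/\epsilon)$ copies suffice. Both tests tolerate infidelity $\epsilon/(2\tau)$.

We prove that all three bounds are optimal up to logarithmic factors, in the worst case over targets with relaxation time at most $\tau$. Let $\tau$ exceed a large constant times $n^2$ and let $\epsilon\le 1/8$. Allow at most $N$ copies and $N$ classical queries to computational-basis amplitudes, where $\tau/\epsilon\le N\le 2^{n/200}$. Then even a verifier with unlimited quantum memory and arbitrary joint measurements needs $\Omega(\tau/(\epsilon\log^2N))$ copies, and it tolerates infidelity only $O(\epsilon\log^2N/\tau)$. Pauli measurements attain this tolerance once $N$ exceeds a constant times $(\tau/\epsilon)^3$. A verifier that measures one copy at a time, and stores no quantum information while it queries, needs $\Omega(\tau^2/(\epsilon^2\log^7N))$ copies.

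## 1 Introduction

A state of many qubits is often specified by a program that computes one amplitude at a time. Neural network states are a prominent example. Such a *query model* $\Psi$ takes a string $x\in\{0,1\}^n$ and returns $\langle x|\psi\rangle$. Given $\Psi$ and copies of a lab state $\rho$, the certification problem is to decide whether the fidelity $\langle\psi|\rho|\psi\rangle$ is close to one.

Huang, Preskill, and Soleimanifar [HPS] approached this problem with a statistic called the *shadow overlap*. They analyzed it through a random walk on the support of $\pi(x)=|\langle x|\psi\rangle|^2$. From $x$, the walk picks a uniformly random neighbor $y$ in the hypercube and moves there with probability $\pi(y)/(\pi(x)+\pi(y))$. Its relaxation time $\tau(\psi)$ is the inverse of its spectral gap.

If $\tau(\psi)\le\tau$, their tests reject every state with infidelity above $\epsilon$. They use single-qubit measurements and two queries per copy. The parameter $\tau$ appears in three places:

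- **(a)** The cost is $O(\tau/\epsilon)$ copies if the last qubit of each copy is measured in a basis computed from the queries.
- **(b)** Acceptance is guaranteed only up to infidelity $\epsilon/(2\tau)$.
- **(c)** The cost is $O(\tau^2/\epsilon^2)$ copies if the measurements are made without consulting the model.

The walk arises from the analysis of one very restricted measurement, so one might suspect that $\tau$ is an artifact. Indeed, $\tau$ does not appear in several later protocols [GHO, CLSW, CLS, DLH+]. These protocols, however, need amplitudes or marginal probabilities in other bases. For a general query model, each such number is a sum of exponentially many terms. This leads to our question: *with the same access to the target, can better measurements improve the dependence on the relaxation time?*

We show that for $\tau$ of order $n^2$ and above, each of (a), (b), and (c) can be improved by at most logarithmic factors in the worst case. For (a) and (b), this remains true when the verifier processes the copies on a full quantum computer.

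## 2 Our main results

A *verifier* receives $T$ copies of $\rho$ and makes at most $Q$ queries to $\Psi$. Each query is a classical string, and the answer is the exact normalized amplitude. Between queries, the verifier may apply any quantum operation to all its copies and its workspace. Its running time is unrestricted.

The verifier *$(\epsilon',\epsilon)$-certifies* if the following holds for every $n$-qubit target with $\tau(\psi)\le\tau$ and every $\rho$:

- It accepts with probability at least $2/3$ when $\langle\psi|\rho|\psi\rangle\ge1-\epsilon'$.
- It rejects with probability at least $2/3$ when $\langle\psi|\rho|\psi\rangle<1-\epsilon$.

We call $\epsilon'$ the *tolerance*. Our results concern the range

$$
0<\epsilon\le\tfrac18,\qquad \tau\ge C_0n^2,\qquad \max\{T,\,Q,\,\tau/\epsilon\}\le N\le2^{n/200},\tag{1}
$$

where $C_0$ is an absolute constant. All implied constants are absolute as well. For polynomial resources, $\log N=O(\log n)$.

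**Theorem 1 (Copy complexity).** *In the range (1), every verifier that $(0,\epsilon)$-certifies uses*

$$T=\Omega\!\left(\frac{\tau}{\epsilon\log^2N}\right)\ \text{copies}.$$

More copies cannot buy much more tolerance. Here we determine the answer up to a constant factor.

**Theorem 2 (Optimal tolerance).** *In the range (1), every verifier that $(\epsilon',\epsilon)$-certifies has*

$$\epsilon'=O\!\left(\frac{\epsilon\log^2N}{\tau}\right).$$

*Suppose also that $N\ge(C_0\tau/\epsilon)^3$. Then tolerance $\Omega(\epsilon\log^2N/\tau)$ is achievable with at most $N$ copies and $N$ queries, using nonadaptive single-qubit Pauli measurements.*

Our third result explains the gap between (a) and (c). A *single-copy verifier* has only classical memory. At each step it either queries $\Psi$ or applies an arbitrary $n$-qubit POVM to one fresh copy, which it then discards. Every choice may depend on all earlier outcomes and answers. This class contains the Pauli protocols of [HPS] at every level, as well as classical shadows with deep circuits [HKP].

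**Theorem 3 (Single-copy verifiers).** *In the range (1), every single-copy verifier that $(0,\epsilon)$-certifies uses*

$$T=\Omega\!\left(\frac{\tau^2}{\epsilon^2\log^7N}\right)\ \text{copies}.$$

All three lower bounds hold even if $\rho$ is promised to be pure. They also hold if the verifier can draw samples from $\pi$, with each sample counted as a query. They are proved in Appendices C and D. The protocol in Theorem 2 is given in Appendix E.

## 3 The hard instance

The target is a superposition of many long *strands*. Each strand is a chain of randomly oriented subcubes, joined at opposite corners. The lab state differs from the target by a phase that winds slowly along some of the strands.

Let $k=\lfloor(n-1)/4\rfloor$. We use $4k$ *position* qubits, split into halves $I_0,I_1$ of size $2k$, and one *spin* qubit. Any remaining qubits stay in $|0\rangle$ and are omitted from the notation. We identify a set of coordinates with its indicator string. The integers $\ell=\Theta(\sqrt\tau/k)$ and $M=\Theta(N^{10})$ are fixed in Appendix B.

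**Construction 1 (Target and lab states).**

1. **Sites.** A site is a pair $u=(m,S)$ with $1\le m\le\ell$ and $S\subseteq[k]$, where $(m,[k])$ is identified with $(m+1,\varnothing)$. The sites with a given $m$ form *cell* $m$. The *height* of $u$ is $h(u)=(m-1)k+|S|$.

2. **Weights.** Let $d(h)$ be the distance from $h$ to the nearest multiple of $k$. Put
$$w_h=\frac{1}{Z\sqrt{1+d(h)}},\qquad p(u)=w_{h(u)}\Big/\binom{k}{|S|},$$
where $Z$ is chosen so that $\sum_{h=0}^{\ell k}w_h=1$.

3. **Positions.** Strands are labeled by their *roots* $a$, which range over a fixed $M$-point subcube supported in $I_0$. Independently for each $a$ and $m$, draw a uniformly random injection $\alpha_m:[k]\to I_{m\bmod2}$, with image $A_m$. Place site $(m,S)$ of strand $a$ at
$$\sigma_a(m,S)=a\oplus A_1\oplus\dots\oplus A_{m-1}\oplus\alpha_m(S).$$

4. **Spins.** Independently for each $a$ and $u$, draw a uniformly random unit vector $g_{a,u}\in\mathbb C^2$, conditioned on $|\langle0|g_{a,u}\rangle|^2\in[\frac14,\frac34]$.

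5. **States.** Put $\kappa(h)=\max\{h-5k,0\}$. For a list of *twists* $\boldsymbol\theta=(\theta_a)_a$, define
$$\phi_a(\theta)=\sum_u\sqrt{p(u)}\,e^{i\theta\kappa(h(u))}\,|\sigma_a(u)\rangle|g_{a,u}\rangle,\qquad \phi_{\boldsymbol\theta}=\frac1{\sqrt M}\sum_a\phi_a(\theta_a).$$
The target is $\psi=\phi_{\boldsymbol0}$ and the lab state is $\phi_{\boldsymbol\theta}$.

### 3.1 Overview of the analysis

At a typical site, a constant fraction of the $n$ bit flips lead up the strand, and a constant fraction lead down. The walk therefore crosses a strand in $O((\ell k)^2)$ steps. A strand that was a simple path would be slower by a factor of $n$, and our bounds would lose that factor.

The spins have random phases, so a twist is invisible unless the verifier queries the twisted strand. There are too many strands to explore from their roots. To find a strand that one of its copies occupies, the verifier must extract a position from that copy.

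A position reveals little about the rest of the strand. The chance of guessing another site more than $r$ levels away decays as $2^{-r}$. A successful classical query therefore confines the copy to a window of $O(\log N)$ heights. Lemma 8 proves this for verifiers that act jointly on all their copies.

It follows that the effect of one twist on the acceptance probability is, up to a small error, a trigonometric polynomial of degree $O(\log N)$. A twist of order $1/\sqrt\tau$ changes a strand substantially. By Bernstein's inequality, such a twist with a random sign changes the polynomial by only $O(\log^2N/\tau)$ times its maximum. This leads to Theorems 1 and 2.

To see an error of rate $\delta$ in about $1/\delta$ trials, a verifier needs an outcome that almost never occurs for the correct state. A single-copy verifier must choose its measurement before it learns the relevant spins, so it rarely has such an outcome. It then needs about $1/\delta^2$ trials, which gives Theorem 3.

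## 4 Applications

**Robust certification and fidelity estimation:** Almost all states have relaxation time $O(n^2)$ [HPS]. Given amplitudes in two bases, almost all states can also be certified with constant tolerance [CLS]. In the original query model, a bound on the relaxation time does not give constant tolerance at subexponential cost.

**Corollary 4.** *Fix constants $0<\epsilon'<\epsilon\le1/8$ and let $\tau=C_0n^2$. Every verifier that $(\epsilon',\epsilon)$-certifies uses $2^{\Omega(n)}$ copies or classical queries. The same holds for estimating the fidelity to within $1/50$ for all targets with $\tau(\psi)\le\tau$.*

*Proof.* Let $N=\max\{T,Q,\tau/\epsilon\}$. Either $N>2^{n/200}$, or Theorem 2 gives $\log^2N=\Omega(n^2)$. An estimator with error $1/50$ would $(1/16,1/8)$-certify. ∎

**Access to the target:** With an oracle for outcome probabilities of arbitrary single-qubit measurements, every state can be certified from $O(n/\epsilon)$ copies [GHO]. Theorem 1 shows that classical amplitude queries cannot replace this oracle, even for rapidly mixing targets. For each fixed $c>2$, certifying all targets with $\tau(\psi)\le n^c$ using polynomially many queries takes $\Omega(n^c/\log^2n)$ copies at $\epsilon=1/8$.

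**The value of one stored qubit:** The protocol in (a) keeps one qubit unmeasured while two queries are answered. By Theorem 3, this gives a nearly quadratic advantage over all single-copy verifiers with polynomial resources, however deep their measurement circuits are.

## 5 Outlook

**Shorter relaxation times:** Our strands have height $\Omega(n)$, which forces $\tau=\Omega(n^2)$. Do the same bounds hold for $n\le\tau\ll n^2$?

**Queries in superposition:** Our proofs use the fact that queries are classical. What is the tradeoff between copies and queries if the model can be evaluated coherently?

**Explicit models:** Our targets are random and are accessed as black boxes. Do similar bounds hold, under a cryptographic assumption, when the verifier is given the weights of a neural network?

# Appendices

## A Related work

The upper bounds that we match are those of [HPS, Theorem 1]. Sun, Waite, Bremner, and Ferrie [SWBF] study the same data as a biased fidelity estimator and retain the $\tau^2$ scaling. Corollary 4 shows that the bias cannot be removed efficiently for all rapidly mixing targets.

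Gupta, He, and O'Donnell [GHO] certify every pure state using a stronger oracle. For Haar-typical targets, constant copy complexity and constant tolerance are known with oracles in two or more bases [CLSW, CLS, DLH+]. Bennink [Ben] combines entangling measurements with amplitude queries and obtains efficient estimates for anticoncentrated targets. Our targets are neither Haar-typical nor anticoncentrated.

The earlier lower bounds that we know of, beyond the general $\Omega(1/\epsilon)$ bound, restrict the measurements:

- The exponential bound of [GHO] concerns single-qubit measurements with limited adaptivity.
- Coladangelo, Li, Slote, and Wu [CLSW] bound the tolerance of the shadow overlap test and of a class of tests that resemble it.
- Cao and Bai [CB] determine the copy complexity of tolerant certification for Haar-typical targets under product measurements.

Our Theorems 1 and 2 restrict only the access to the target. We know of no earlier lower bound in terms of $\tau$ that applies to all measurements. The difference between $1/\epsilon$ and $1/\epsilon^2$ scaling in verification was emphasized by Pallister, Linden, and Montanaro [PLM].

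Several ideas in our proofs come from other settings. Aldous [Ald] and Aaronson [Aar] hide random paths in the hypercube to prove lower bounds for local search. Random phases conceal coherence in pseudorandom states [JLS]. Our strand-by-strand comparison is a hybrid argument in the spirit of [BBBV]. The duality between polynomial approximation and moment matching is classical [LN], and [CB] applies it to certification. Chebyshev polynomials are a standard way to sharpen approximate projectors [AKLV].

## B Properties of the hard instance

### B.1 Parameters

Let $M$ be the power of two with $N^{10}\le M<2N^{10}$. Put

$$r=\lceil10\log_2N\rceil,\qquad \ell=\big\lfloor\sqrt{\tau/C_1}\,/\,k\big\rfloor,$$

where $C_1\ge1$ is the constant in Lemma 6. We choose $C_0$ large enough that $\ell\ge12$ and that $N$ exceeds any constant needed below. Then $(\ell k)^2=\Theta(\tau)$, and (1) gives

$$T,\ Q,\ n^2,\ \ell,\ 1/\epsilon\ \le N,\qquad 2^k\ge N^{40},\qquad r\le k/2.\tag{2}$$

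The law of a spin $g$ is invariant under multiplication by a phase. It satisfies $\mathbb E\,g=0$ and $\mathbb E\,|g\rangle\langle g|=I/2$.

### B.2 Geometric facts about the strands

Let $\mathcal G$ be the event that the map $(a,u)\mapsto\sigma_a(u)$ is injective. On $\mathcal G$, the vectors $\phi_a(\theta_a)$ are orthonormal, so $\phi_{\boldsymbol\theta}$ is a unit vector.

**Lemma 5.**

1. *$\Pr[\mathcal G^c]\le M^2\ell^2n2^{-k}=O(N^{-17})$.*
2. *Fix a strand, a site $u$ with $h(u)\ge2k$, a string $s$, and $R\le k$. Consider the event that $\sigma_a(u)\oplus\sigma_a(u')=s$ for some $u'$ with $h(u')\ge2k$ and $|h(u')-h(u)|>R$. This event depends only on $\alpha_3,\dots,\alpha_\ell$ and has probability at most $\ell2^{-R}$.*
3. *Conditioned on $\alpha_1,\alpha_2$, a fixed position lies on the strand at a height above $3k$ with probability at most $\ell2^{-k}$.*
4. *Suppose $h(u)\ge(j+1)k$ with $j\ge1$. Conditioned on all the injections except $\alpha_j,\alpha_{j+1}$, the position $\sigma_a(u)$ takes each value with probability at most $n^22^{-4k}$.*

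*Proof.* Each $A_m$ takes any given value with probability at most $\binom{2k}{k}^{-1}\le\min\{2^{-k},n4^{-k}\}$. It contains any given $j$-element set with probability at most $2^{-j}$.

(1) Each cell is embedded injectively. Consecutive cells of a strand vary in different halves, so they share only their common corner. The first cells of different strands are constant on $I_0$, with different values.

For any other pair of cells, let $m\ge2$ be the larger index. That cell is constant on the half containing its strand's $A_{m-1}$. Its value there is $A_{m-1}$ plus other terms, and $A_{m-1}$ is independent of those terms and of the other cell. The other cell takes at most $2^k$ values on that half. So the two cells meet with probability at most $n2^{-k}$. Now take a union bound.

(2) Write $u$ and $u'$ as members of cells $m,m'\ge3$. The terms $a,A_1,A_2$ cancel in $\sigma_a(u)\oplus\sigma_a(u')$. We bound the probability for each $m'$.

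If $|m-m'|\le1$, then $s\subseteq A_m\cup A_{m'}$ and $|s|\ge|h(u)-h(u')|>R$. This has probability at most $2^{-R}$.

Otherwise, let $m''$ be the index adjacent to $m'$ that lies between $m$ and $m'$. On the half containing $A_{m''}$, the string $\sigma_a(u)\oplus\sigma_a(u')$ is the same for all $u'$ in cell $m'$. It equals $A_{m''}$ plus an independent string, so it matches $s$ with probability at most $2^{-k}$.

(3) Apply part 2 with $u=(3,\varnothing)$ and $R=k$.

(4) The position contains $A_j\oplus A_{j+1}$ as a summand. These two sets are independent and lie in different halves. ∎

### B.3 Bounding the relaxation time

**Lemma 6.** *There is an absolute constant $C_1$ such that, for any $\ell$ and $M$, we have $\tau(\psi)\le C_1(\ell k)^2$ on $\mathcal G$.*

*Proof.* For a distribution $\nu$ on a hypercube, write

$$\mathcal D_\nu(f)=\sum_{\text{edges }\{x,y\}}\min\{\nu(x),\nu(y)\}\,(f(x)-f(y))^2.$$

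The Dirichlet form of the walk is at least $\mathcal D_\pi(f)/(2n)$. Since $n=O(k)$, it suffices to prove $\operatorname{Var}_\pi f=O(\ell^2k)\,\mathcal D_\pi(f)$. We first prove this for the position marginal $\nu$, which is given by $\nu(\sigma_a(u))=p(u)/M$.

Fix a strand. Traverse it along a random path $X_0,\dots,X_{\ell k}$ that adds the elements of $[k]$ in a uniformly random order in each cell. Then $X_h$ is uniform among the sites of height $h$.

Write $h=(m-1)k+j$ with $1\le j\le k$, and put $D_h=\min\{j,k-j+1\}$. Step $h$ of the path is uniform among

$$E_h=j\binom kj=(k-j+1)\binom k{j-1}$$

edges. The endpoints of such an edge have $p$-weights $jw_h/E_h$ and $(k-j+1)w_{h-1}/E_h$. Since $d(h),d(h-1)\le D_h$, both weights are at least $\sqrt{D_h/2}\,/(ZE_h)$.

Both $Z$ and $\sum_hD_h^{-1/2}$ are $O(\ell\sqrt k)$. By Cauchy–Schwarz, for every height $h'$,

$$
\mathbb E\big(f(X_{h'})-f(X_0)\big)^2\le\Big(\sum_hD_h^{-1/2}\Big)\sum_hD_h^{1/2}\,\mathbb E\big(f(X_h)-f(X_{h-1})\big)^2\le O(\ell^2k)\,M\,\mathcal D^a_\nu(f),
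$$

where $\mathcal D_\nu^a$ includes only the edges within strand $a$. Averaging over $a$ and over $h'\sim w$ gives

$$\frac1M\sum_{a,u}p(u)\big(f(\sigma_a(u))-f(a)\big)^2=O(\ell^2k)\,\mathcal D_\nu(f).$$

The roots form a subcube, and each has weight $1/(ZM)$. By the Poincaré inequality for the hypercube, the variance of $f(a)$ over a uniform root is at most $Z\,\mathcal D_\nu(f)$. The two estimates give $\operatorname{Var}_\nu f=O(\ell^2k)\,\mathcal D_\nu(f)$.

By tensorization of variance, the same bound holds for the product of $\nu$ with a uniform bit. The distribution $\pi$ is pointwise within a factor of two of this product. Passing to $\pi$ therefore changes each side by at most a factor of two. ∎

With our choice of $\ell$, the target satisfies $\tau(\psi)\le\tau$ on $\mathcal G$.

### B.4 Twists and fidelity

Define an angle, a signed measure on the circle, and a small parameter by

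$$\vartheta=\frac{2\pi}{(\ell-5)k},\qquad \Delta=\tfrac12(\delta_\vartheta+\delta_{-\vartheta})-\delta_0,\qquad b=2r^2\vartheta^2.$$

Then $b=\Theta(\log^2N/\tau)$ and $1/\tau\le b\le1$.

**Lemma 7.**

1. *There is a real signed measure $\xi$ of total variation at most $b$ such that $\int q\,d\xi=\int q\,d\Delta$ for every real trigonometric polynomial $q$ of degree at most $2r$.*
2. *On $\mathcal G$, if the twists are i.i.d., the expected infidelity of $\phi_{\boldsymbol\theta}$ with $\psi$ is at most $4\Pr[\theta_a\ne0]$.*
3. *On $\mathcal G$, if the twists are i.i.d. and $\Pr[\theta_a\in\{\pm\vartheta\}]\ge4\epsilon$, the infidelity exceeds $\epsilon$ except with probability $O(N^{-9})$.*

*Proof.* (1) Bernstein's inequality gives $\|q''\|_\infty\le(2r)^2\|q\|_\infty$. Hence $|\int q\,d\Delta|\le\frac12\vartheta^2\|q''\|_\infty\le b\|q\|_\infty$. Extend this functional to all continuous functions by the Hahn–Banach theorem, and represent the extension by a measure.

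(2) We have $\langle\psi|\phi_{\boldsymbol\theta}\rangle=M^{-1}\sum_a\chi(\theta_a)$, where $\chi(\theta)=\sum_hw_he^{i\theta\kappa(h)}$. Use $\chi(0)=1$, $|\chi|\le1$, and $1-|z|^2\le2(1-\operatorname{Re}z)$.

(3) The weights have period $k$, so the terms with $h>5k$ in $\chi(\pm\vartheta)$ sum to zero. Thus $|\chi(\pm\vartheta)|\le6/\ell\le1/2$. By Chebyshev's inequality, at least $3\epsilon M$ twists equal $\pm\vartheta$, except with probability $4/(\epsilon M)$. In that case $|\langle\psi|\phi_{\boldsymbol\theta}\rangle|\le1-3\epsilon/2$. ∎

## C Lower bounds for general verifiers

### C.1 Preliminaries

We give the verifier a stronger oracle. A query at a position $x$ returns the full description $(a,\sigma_a,g_a)$ of every strand through $x$. This oracle is defined even outside $\mathcal G$, and it does not depend on the twists. On $\mathcal G$, it determines the queried amplitude. One query at a uniformly random root also suffices to draw a sample from $\pi$.

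A *run* records the verifier's queries and its verdict. For a fixed oracle, each event $E$ about the run has an effect operator $\Lambda(E)$ on the $T$ input registers. These operators satisfy $0\preceq\Lambda(E)\preceq I$ and add over disjoint events. For a vector $v$ that may depend on the instance, define

$$\|v\|_E^2=\mathbb E_{\sigma,g}\big[\mathbf 1_{\mathcal G}\,\langle v|\Lambda(E)|v\rangle\big].$$

This is the square of a seminorm.

A query *hits* strand $a$ if its position lies on that strand. On $\mathcal G$, let $h_a$ be the height of the first hit. Any condition on $h_a$ includes the requirement that a hit occurs.

Fix a strand $a$. Call an event *early* if it is determined by $\sigma$ and by the run up to the first query that hits $a$, excluding the answer to that query. If there is no hit, the event may depend on the whole run.

Until the first hit, the answers agree with those of the *deleted oracle*, from which strand $a$ has been removed. Consequently, **the effect of an early event can be computed with the deleted oracle, and it does not depend on $g_a$.**

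Now fix any list of twists $\boldsymbol\theta$, and replace $\theta_a$ by a variable $\theta$. Put

$$\beta=\frac1{\sqrt M}\sum_{a'\ne a}\phi_{a'}(\theta_{a'}),\qquad \Phi(\theta)=\Big(\beta+\frac{\phi_a(\theta)}{\sqrt M}\Big)^{\otimes T}.$$

Define the maps that insert a vector into one register:

$$J_tv=\frac1{\sqrt M}\,\beta^{\otimes(t-1)}\otimes v\otimes\beta^{\otimes(T-t)},\qquad J=\sum_{t=1}^TJ_t.$$

For a set $H$ of heights, let $\phi_a^H(\theta)$ be the part of $\phi_a(\theta)$ at those heights.

We use two facts about an early event $E$. First, $\|\Phi(\theta)\|_E$ does not depend on $\theta$, because the twist can be absorbed into the random phases of $g_a$. Second, averaging over $g_a$ removes all interference between different sites:

$$\|J_t\phi_a^H(\theta)\|_E^2=\frac1M\sum_{u:\,h(u)\in H}p(u)\,\Pr\nolimits_{t,u}[\mathcal G\cap E].\tag{3}$$

Here $\Pr_{t,u}$ refers to the following experiment. Draw the instance, and discard it unless the strands other than $a$ are jointly embedded injectively. Run the verifier with the deleted oracle. Register $t$ holds $|\sigma_a(u)\rangle$ with a maximally mixed spin, and every other register holds $\beta$.

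Since $\|\beta\|\le1$, this defines a subprobability measure. In this experiment, the run depends on strand $a$ only through the string $\sigma_a(u)$.

### C.2 Localization by a classical query

We approximate $\Phi(\theta)$ by a simpler vector, chosen according to the height of the first hit. Define

$$\Phi_{\rm low}=\beta^{\otimes T}+J\phi_a^{[0,5k]}(\theta),\qquad \Phi_h(\theta)=J\phi_a^{[h-r,h+r]}(\theta)\quad(h>3k).$$

The vector $\Phi_{\rm low}$ does not depend on $\theta$, since $\kappa$ vanishes on $[0,5k]$.

**Lemma 8 (Localization).** *For each $\boldsymbol\theta$ there are numbers $\eta_a\ge0$ with $\sum_a\eta_a^2=O(N^{-5})$ such that, for every $a$ and $\theta$,*

$$\|\Phi(\theta)-\Phi_{\rm low}\|^2_{h_a\le3k}+\sum_{h>3k}\|\Phi(\theta)-\Phi_h(\theta)\|^2_{h_a=h}\le\eta_a^2.$$

*Proof.* Expand $\Phi(\theta)=\beta^{\otimes T}+J\phi_a(\theta)+\Phi_{\ge2}$, where $\Phi_{\ge2}$ collects the terms with at least two registers on strand $a$. The left-hand side is at most three times the sum of the four contributions below. All the events involved are early.

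**(i) Two or more copies on the strand.** On $\mathcal G$, the squared length of $\Phi_{\ge2}$ is $\Pr[\mathrm{Bin}(T,1/M)\ge2]\le T^2/M^2$. The events are disjoint, so the total over $a$ is at most $T^2/M$.

**(ii) A high hit with no copy on the strand.** With input $\beta^{\otimes T}$ and the deleted oracle, the queries are independent of $\sigma_a$. Lemma 5(3) gives $\|\beta^{\otimes T}\|_{h_a>3k}^2\le Q\ell2^{-k}$. The total over $a$ is at most $MQ\ell2^{-k}$.

**(iii) A high hit far from the copy.** This contribution comes from the part of $J\phi_a(\theta)$ outside $[h_a-r,h_a+r]$. By Cauchy–Schwarz over $t$ and by (3), it is at most

$$\frac TM\sum_t\sum_up(u)\,\Pr\nolimits_{t,u}\big[\text{some query is }\sigma_a(u')\text{ with }h(u')>3k,\ |h(u')-h(u)|>r\big].$$

If $h(u)<2k$, then $\sigma_a(u)$ is determined by $\alpha_1,\alpha_2$. Lemma 5(3) bounds the probability by $Q\ell2^{-k}$.

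If $h(u)\ge2k$, write the condition on a query $x$ as $\sigma_a(u)\oplus\sigma_a(u')=\sigma_a(u)\oplus x$. The left side depends only on $\alpha_3,\dots,\alpha_\ell$. By Lemma 5(4) with $j=1$, the joint law of $\sigma_a(u)$ and these injections is at most $n^2$ times the law in which $\sigma_a(u)$ is uniform and independent of them. Under that law the right side is independent of the injections, so Lemma 5(2) applies. The probability is thus at most $n^2Q\ell2^{-r}$.

The total over $a$ is at most $T^2n^2Q\ell2^{-r}$.

**(iv) A low hit with the copy above height $5k$.** In the same way, this contribution is at most

$$\frac TM\sum_t\sum_{u:\,h(u)>5k}p(u)\,\Pr\nolimits_{t,u}\big[\text{some query lies in the first three cells of strand }a\big].$$

Those cells depend only on $\alpha_1,\alpha_2,\alpha_3$. By Lemma 5(4) with $j=4$, we may replace register $t$ by the maximally mixed state at the cost of a factor $n^2$. We then enlarge the event to "some query hits $a$", whose effect is the same for the deleted and full oracles.

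On $\mathcal G$, the vectors $\beta^{\otimes(T-1)}$ and $\phi_{\boldsymbol\theta}^{\otimes(T-1)}$ have squared distance at most $T/M$. Each probability above is therefore at most

$$n^2\big(2q_{a,t}+2T/M+\Pr[\mathcal G^c]\big).$$

Here $q_{a,t}$ is the probability that $\mathcal G$ holds and $a$ is hit, for the full oracle, with register $t$ maximally mixed and the others in $\phi_{\boldsymbol\theta}$. That experiment is the same for every $a$. On $\mathcal G$, each query hits at most one strand, so $\sum_aq_{a,t}\le Q$. The total over $a$ is at most

$$\frac{T^2n^2}{M}\big(2Q+2T+M\Pr[\mathcal G^c]\big).$$

None of the four bounds depends on $\theta$. By (2), each total is $O(N^{-5})$. ∎

Let $\mathrm{acc}$ be the event that the verifier accepts, and put $f_a(\theta)=\|\Phi(\theta)\|_{\rm acc}^2$. Acceptance without a hit on $a$ is an early event, so its contribution does not depend on $\theta$. Likewise, the probability $q_a=\|\Phi(\theta)\|^2_{a\text{ is hit}}$ does not depend on $\theta$. Evaluating it at $\theta=\theta_a$ shows that $\sum_aq_a\le Q$.

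Every seminorm satisfies $\big|\|x\|^2-\|y\|^2\big|\le2\|x\|\|x-y\|+\|x-y\|^2$. Lemma 8 and Cauchy–Schwarz now give

$$\Big|f_a(\theta)-c_a-\sum_{h>3k}\|\Phi_h(\theta)\|^2_{\mathrm{acc},\,h_a=h}\Big|\le2\eta_a\sqrt{q_a}+\eta_a^2,\tag{4}$$

where $c_a$ does not depend on $\theta$. By Cauchy–Schwarz again,

$$\sum_a\big(2\eta_a\sqrt{q_a}+\eta_a^2\big)=O(N^{-2}).\tag{5}$$

### C.3 Bounding the copies and the tolerance

For a probability measure $\mu$ on the circle, let $F(\mu)$ be the probability that $\mathcal G$ holds and the verifier accepts, when the twists are drawn independently from $\mu$. Along the line $\mu_\lambda=(1-\lambda)\mu_0+\lambda\mu_1$, the product rule gives

$$\frac{d}{d\lambda}F(\mu_\lambda)=\mathbb E_{\boldsymbol\theta\sim\mu_\lambda^{\otimes M}}\sum_a\int f_a\,d(\mu_1-\mu_0).\tag{6}$$

**Proposition 9.** *Suppose $\mu_0$ and $\mu_1$ assign the same integral to every trigonometric polynomial of degree at most $2r$. Then $|F(\mu_1)-F(\mu_0)|=O(N^{-2})$.*

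*Proof.* On $[h-r,h+r]$, the integers $\kappa(\cdot)$ differ by at most $2r$. The sum over $h$ in (4) is therefore a trigonometric polynomial in $\theta$ of degree at most $2r$. Both this sum and $c_a$ integrate to zero in (6). The remaining error is bounded by (5). ∎

*Proof of Theorem 1 and of the first part of Theorem 2.* Decompose the measure from Lemma 7(1) into its positive and negative parts, $\xi=\xi_+-\xi_-$. Since $\int d\xi=0$, the two parts have the same mass $m\le b/2$. Define

$$\mu_0=\delta_0+4\epsilon(\xi_+-m\delta_0),\qquad \mu_1=\delta_0+4\epsilon(\Delta+\xi_--m\delta_0).$$

These are probability measures because $4\epsilon(1+m)\le1$. Their difference is $4\epsilon(\Delta-\xi)$, so Proposition 9 applies.

The measure $\mu_1$ puts mass at least $4\epsilon$ on $\{\pm\vartheta\}$. By Lemmas 6 and 7(3), a verifier that certifies has $F(\mu_1)\le1/3+O(N^{-9})$. Hence

$$F(\mu_0)\le1/3+O(N^{-2}).\tag{7}$$

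Under $\mu_0$, Lemma 7(2) bounds the expected infidelity by $8\epsilon b$.

For Theorem 2, suppose $\epsilon'\ge800\,\epsilon b$. By Markov's inequality, the lab state is within tolerance with probability at least $0.99$. Then $F(\mu_0)\ge0.66\Pr[\mathcal G]$, which contradicts (7). So $\epsilon'=O(\epsilon b)=O(\epsilon\log^2N/\tau)$.

For Theorem 1, note that $T$ copies of two pure states with infidelity $x$ have trace distance at most $\sqrt{Tx}$. The verifier accepts $\psi$ with probability at least $2/3$, so

$$F(\mu_0)\ge\tfrac23\Pr[\mathcal G]-\sqrt{8T\epsilon b}.$$

Comparing with (7) gives $T=\Omega(1/(\epsilon b))=\Omega(\tau/(\epsilon\log^2N))$. ∎

## D Single-copy verifiers

For single-copy verifiers, we show that the terms in (6) cancel like the increments of a martingale.

We may fix the verifier's coins, because the bound on (6) will hold for each choice. We may also assume that it measures exactly $T$ copies and that every POVM element has rank one. A run now records the outcomes too. Their POVM elements are $|e_1\rangle\langle e_1|,\dots,|e_T\rangle\langle e_T|$, and the effect of the run is their tensor product. For continuous POVMs, sums over outcomes should be read as integrals.

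### D.1 Attributing a hit to one copy

Fix $\boldsymbol\theta$ and $a$. Let $\omega$ be the maximally mixed state of position and spin, and put

$$\rho_a=\sum_{u:\,h(u)\ge2k}p(u)\,|\sigma_a(u)\rangle\langle\sigma_a(u)|\otimes\frac I2,\qquad K=2^{k/2}.$$

Say that an outcome $e$ *flags* $a$ if $\langle e|\rho_a|e\rangle>K\langle e|\omega|e\rangle$. If some outcome flags $a$ before the first hit on $a$, let $t_a$ be the index of the first such outcome. Otherwise $t_a$ is undefined, and we regard $t_a\ne t$ as true for every $t$.

**Lemma 10.** *Lemma 8 remains true if $\Phi_h(\theta)$ is replaced by its single term $J_{t_a}\phi_a^{[h-r,h+r]}(\theta)$, or by zero when $t_a$ is undefined. The seminorms are then split according to the value of $t_a$.*

*Proof.* The events $\{h_a=h,\ t_a\ne t\}$ are early, and each window $[h-r,h+r]$ lies above height $2k$. By Cauchy–Schwarz and (3), the discarded terms have total squared seminorm at most

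$$\frac TM\sum_t\sum_{u:\,h(u)\ge2k}p(u)\,\Pr\nolimits_{t,u}[\mathcal G,\ h_a>3k,\ t_a\ne t].$$

The inner sum is the probability of this event with the deleted oracle, when register $t$ holds $\rho_a$ and the others hold $\beta$. The event implies one of the following.

- **A query hits $a$ above height $3k$ before measurement $t$.** Until that measurement, the run is independent of $\sigma_a$. The probability is at most $Q\ell2^{-k}$ by Lemma 5(3).
- **An outcome before $e_t$ flags $a$.** These outcomes are independent of $\sigma_a$, and Lemma 5(4) gives $\mathbb E\rho_a\preceq n^2\omega$. By Markov's inequality, the probability is at most $Tn^2/K$.
- **The outcome $e_t$ does not flag $a$, yet some query hits $a$ above height $3k$.** Replacing $\rho_a$ by $K\omega$ can only increase the weight of such runs. With input $\omega$, the whole run is independent of $\sigma_a$. The probability is at most $KQ\ell2^{-k}$.

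These bounds sum to $O(N^{-18})$. The total over $a$ of the additional squared errors is thus $O(N^{-16})$. ∎

We now define measures on triples consisting of $\sigma\in\mathcal G$, the spins $g$, and a run. Let $\mathsf P$ be the subprobability measure of the true experiment with lab state $\phi_{\boldsymbol\theta}$. When $h_a>3k$ and $t_a$ is defined, put

$$\zeta_a(\theta)=\big\langle e_{t_a}\big|\phi_a^{[h_a-r,\,h_a+r]}(\theta)\big\rangle.$$

Let $\mathsf P_a^\theta$ draw $(\sigma,g)$ as in Construction 1, restricted to $\mathcal G$, and give each such run the weight

$$\frac1M\,|\zeta_a(\theta)|^2\prod_{t\ne t_a}|\langle e_t|\beta\rangle|^2.\tag{8}$$

All other runs have weight zero. Write $\mathsf P_a=\mathsf P_a^{\theta_a}$. By (3), the total mass of $\mathsf P_a$ is at most $T/M$.

We repeat the derivation of (4) and (5) using Lemma 10, applying the inequality for differences of squares to each run separately. This gives

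$$\sum_a\sup_\theta\big|f_a(\theta)-c_a-\mathsf P_a^\theta(\mathrm{acc})\big|=O(N^{-2}),\qquad \sum_a\big\|\mathbf 1_{h_a>3k}\,\mathsf P-\mathsf P_a\big\|_1=O(N^{-2}).\tag{9}$$

Define the *past of $a$* to consist of $\sigma$, the spins of all other strands, and the run up to the first hit on $a$, excluding its answer. The past determines $h_a$, $t_a$, and $e_{t_a}$. Summing (8) over all later outcomes gives a power of $\|\beta\|^2$ that does not depend on $g_a$.

It follows that **under $\mathsf P_a$, conditioned on the past of $a$, the spins $g_a$ have density proportional to $|\zeta_a(\theta_a)|^2$ with respect to their original law.**

### D.2 The information in one outcome

We use a theorem of Bobkov and Chistyakov [BC]. If independent random vectors in $\mathbb R^2$ have densities bounded by $m_1,m_2,\dots$, then their sum has density bounded by $e/\sum_jm_j^{-1}$.

**Lemma 11.** *Let $\zeta(\theta)=\sum_ue^{i\theta\kappa_u}\langle v_u|g_u\rangle$ be a finite sum, where the $g_u$ are independent spins and the integers $\kappa_u$ differ by at most $2r$. Suppose the fixed vectors $v_u\in\mathbb C^2$ satisfy $\sum_u\|v_u\|^2=2$. For any angle $\theta'$, put*

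$$A=|\zeta(\theta')|^2,\qquad B=4\epsilon\int|\zeta|^2\,d\Delta.$$

*Then $\mathbb EA=1$, $\mathbb EB=0$, and $\mathbb E\min\{B^2/A,\,|B|\}\le\gamma$, where $\gamma=O(\epsilon^2b^2\log^3N)$.*

*Proof.* We have $\mathbb E|\zeta(\theta)|^2=1$ for every $\theta$, which gives the first two claims.

For a uniformly random unit vector $g\in\mathbb C^2$, the number $\langle v|g\rangle$ is uniform on the disk of radius $\|v\|$. Our spins are conditioned on an event of probability $1/2$. So $\langle v_u|g_u\rangle$ has density at most $2/(\pi\|v_u\|^2)$ when $v_u\ne0$. By [BC], $\zeta(\theta')$ has density at most $e/\pi$. Hence $\Pr[A\le x]\le ex$, and

$$\mathbb EA^{-y}\le1+\frac{e}{1-y}\qquad(0<y<1).\tag{10}$$

The summands of $\zeta(\theta)$ are independent, symmetric, and bounded by $\|v_u\|$. Khintchine's inequality gives $\big\||\zeta(\theta)|^2\big\|_{L^q}=O(q)$ for $q\ge1$. By Lemma 7(1), $B=4\epsilon\int|\zeta|^2\,d\xi$. Minkowski's inequality then gives

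$$\|B\|_{L^q}=O(\epsilon bq).\tag{11}$$

Put $s=1/\ln N$. A minimum is at most a weighted geometric mean, so $\min\{B^2/A,|B|\}\le|B|^{2-s}A^{-(1-s)}$. Apply Hölder's inequality with exponents $2/s$ and $1/(1-s/2)$. Since $(1-s)/(1-s/2)\le1-s/2$, the bounds (10) and (11) yield

$$\mathbb E\min\{B^2/A,|B|\}\le O(\epsilon b/s)^{2-s}\cdot O(1/s).$$

Finally, $\epsilon b\ge1/N$ implies $(\epsilon b)^{-s}\le e$. ∎

### D.3 Summing over the strands

*Proof of Theorem 3.* Take $\mu_0=\delta_0$ and $\mu_1=\delta_0+4\epsilon\Delta$. By Lemmas 5(1), 6, and 7(3), a verifier that certifies satisfies

$$F(\mu_0)-F(\mu_1)\ge1/4.\tag{12}$$

Fix $\boldsymbol\theta$. By (9), the sum inside the expectation in (6) equals

$$\sum_a\int\mathbf 1_{\rm acc}\,X_a\,d\mathsf P_a+O(N^{-2}),\qquad X_a=\frac{4\epsilon\int|\zeta_a|^2\,d\Delta}{|\zeta_a(\theta_a)|^2}.$$

The division is harmless. For a given past, either $\zeta_a$ vanishes identically or $\zeta_a(\theta_a)\ne0$ almost surely.

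Condition on the past of $a$ under $\mathsf P_a$, and rescale $\zeta_a$ as in Lemma 11. The spins $g_a$ then have density $A$, and $X_a=B/A$. So $X_a$ has conditional mean zero, and $\min\{X_a^2,|X_a|\}$ has conditional mean at most $\gamma$.

Let $Y_a$ be $X_a\mathbf 1_{|X_a|\le1}$ minus its conditional mean. Set $Y_a=0$ wherever $X_a$ is undefined. Then $|Y_a|\le2$, and conditionally on the past of $a$,

$$\mathbb EY_a=0,\qquad \mathbb EY_a^2\le\gamma,\qquad \mathbb E|X_a-Y_a|\le2\gamma.$$

The masses of the $\mathsf P_a$ sum to at most $T$. Replacing $X_a$ by $Y_a$ and using (9), we obtain

$$\Big|\sum_a\int\mathbf 1_{\rm acc}X_a\,d\mathsf P_a\Big|\le\int\Big|\sum_aY_a\Big|\,d\mathsf P+2\gamma T+O(N^{-2}).$$

Let $S_a$ be the sum of $Y_{a'}$ over the strands $a'$ that are first hit before $a$. Each $Y_{a'}$ depends only on $\sigma$, on $g_{a'}$, and on the run up to the first hit on $a'$. Hence $S_a$ is determined by the past of $a$. Also $|S_a|\le2Q$. Using (9) once more,

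$$\int\Big(\sum_aY_a\Big)^2d\mathsf P=\sum_a\int Y_a(Y_a+2S_a)\,d\mathsf P=\sum_a\int Y_a(Y_a+2S_a)\,d\mathsf P_a+O(N^{-1}).$$

The terms $Y_aS_a$ integrate to zero under $\mathsf P_a$. The right-hand side is therefore at most $\gamma T+O(N^{-1})$. Integrating (6) over $\lambda$ gives

$$|F(\mu_1)-F(\mu_0)|\le\sqrt{\gamma T}+2\gamma T+O(N^{-1/2}).$$

Together with (12), this forces $\gamma T=\Omega(1)$. Since $\gamma=O(\epsilon^2\log^7N/\tau^2)$, the theorem follows. ∎

## E Attaining the optimal tolerance

For a qubit $j$, let $\Pi_j=\sum_z|z\rangle\langle z|\otimes|\psi_{j,z}\rangle\langle\psi_{j,z}|$. Here $z$ ranges over the outcomes on the other qubits that have positive probability under $\psi$, and $\psi_{j,z}$ is the resulting state of qubit $j$.

The shadow overlap observable is $L=\frac1n\sum_j\Pi_j$. By [HPS, Appendix C], it satisfies $L\psi=\psi$, and its spectrum on $\psi^\perp$ lies in $[0,1-1/\tau]$ whenever $\tau(\psi)\le\tau$. We estimate a polynomial in $L$.

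**Proposition 12.** *Let $\tau\ge2$, and let $R$ be an integer with $1\le R\le\sqrt\tau$. Nonadaptive single-qubit Pauli measurements suffice to $(\epsilon R^2/(6\tau),\,\epsilon)$-certify with $O(2^{10R}\tau^2/\epsilon^2)$ copies and queries.*

*Proof.* Let $\mathcal T_R$ be the Chebyshev polynomial of degree $R$. Put $y_0=1-1/\tau$ and

$$q(y)=\frac{1+\mathcal T_R(y/y_0)}{1+\mathcal T_R(1/y_0)}.$$

Then $q(1)=1$. The polynomial $\mathcal T_R$ is convex on $[1,\infty)$ and has slope $R^2$ at $1$, so $\mathcal T_R(1/y_0)\ge1+R^2/\tau$. Hence $0\le q\le1-\Gamma$ on $[0,y_0]$, where $\Gamma=R^2/(3\tau)$. If $\rho$ has infidelity $x$, then

$$1-x\le\operatorname{Tr}(q(L)\rho)\le1-\Gamma x.$$

To obtain tolerance $\Gamma\epsilon/2$, it suffices to estimate this trace to within $\Gamma\epsilon/5$.

The absolute values of the coefficients of $\mathcal T_R$ sum to at most $3^R$. Since $y_0\ge1/2$, those of $q$ sum to at most $6^R$. Choose a degree $m\le R$ with probability proportional to the absolute value of its coefficient. Then choose $j_1,\dots,j_m\in[n]$ independently and uniformly. Given $m$, the operator $W=\Pi_{j_1}\cdots\Pi_{j_m}$ has mean $L^m$.

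Let $S=\{j_1,\dots,j_m\}$. The operator $W$ is block diagonal in the computational basis of the qubits outside $S$. Each block $W_z$ has norm at most one and can be computed from $2^{|S|}$ queries.

Measure the qubits outside $S$ in the $Z$ basis, obtaining $z$. Measure each qubit $j\in S$ in a random Pauli basis, obtaining $|s_j\rangle$. By the classical shadow identity [HKP],

$$\operatorname{Re}\operatorname{Tr}\Big(W_z\bigotimes_{j\in S}\big(3|s_j\rangle\langle s_j|-I\big)\Big)$$

has mean $\operatorname{Re}\operatorname{Tr}(W\rho)$. Each tensor factor has trace norm $3$, so this quantity is at most $3^R$ in absolute value.

Reweighting for the choice of $m$ gives an unbiased estimator of $\operatorname{Tr}(q(L)\rho)$ bounded by $18^R$. By Hoeffding's inequality, $O(18^{2R}\tau^2/\epsilon^2)$ copies suffice, with at most $2^R$ queries each. ∎

*Proof of the second part of Theorem 2.* Take $R=\lfloor(\log_2N)/30\rfloor$. The range (1) ensures $1\le R\le\sqrt\tau$. The cost is $O(N^{1/3}\tau^2/\epsilon^2)$, which is at most $N$ when $N\ge(C_0\tau/\epsilon)^3$. The tolerance is $\Omega(\epsilon\log^2N/\tau)$. ∎
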